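# A Tight Quadratic Bound on the Breakpoints of Box-Constrained Fair Rates in a Gaussian Multi-Access Channel

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wan, Wang, Yuan, Zhang and Mao compute the box-constrained fair rates of $n$ users of a Gaussian multi-access channel in quadratic time. This paper determines how far that result extends when the interference at the receiver varies. Without box constraints, the fair rates have at most $n-1$ breakpoints as functions of the interference. With rate caps on $k$ users, the rate of a single user can have $k(n-k)-1$ breakpoints, even with equal weights. Hence any algorithm that lists the pieces of this rate needs quadratic time in the worst case. We prove a matching $O(n(k+1))$ bound for arbitrary weights and boxes on $k$ users. We also trace any one rate in $O(n(k+1)\log^3 n)$ operations, given a root-finding primitive for equations of constant size. The breakpoint bounds extend to generalized symmetric polymatroids whose generating function $\phi$ is analytic with $-\phi''$ log-convex. Without log-convexity, two users can have infinitely many breakpoints.**

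## I. Introduction

Consider a set $E$ of $n$ users who transmit to a base station over a Gaussian channel with unit noise. User $j$ is received with power $p_j>0$. If the base station also hears interference of power $z\ge0$, the total rate of a set $S$ of users is limited by

$$r_z(S)=\phi(z+p(S))-\phi(z),\tag{1}$$

where $\phi(t)=\ln(1+t)$ and $p(S)=\sum_{j\in S}p_j$. More generally, let $\phi$ be any smooth function on $\mathbb R_+$ with $\phi(0)=0$, $\phi'>0$ and $\phi''<0$. Then $r_z$ is the rank function of a generalized symmetric polymatroid.

Each user has a weight $w_j>0$ and rate bounds $0\le a_j\le b_j\le\infty$ with $b_j>0$. For a fixed $\theta>0$, its $\theta$-fair utility $f_j$ has derivative $w_jx_j^{-\theta}$. The fair allocation $x(z)$ solves

$$\begin{array}{ll}\max&\sum_{j\in E}f_j(x_j)\\ s.t.&x(S)\le r_z(S),\ \forall S\subseteq E;\\ &a_j\le x_j\le b_j,\ \forall j\in E.\end{array}\tag{2}$$

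A user is *plain* if $a_j=0$ and $b_j=\infty$, and *boxed* otherwise. The number of boxed users is denoted by $k$.

For a fixed $z$, problems of this kind can be solved by the decomposition method of Fujishige [5] and Groenevelt [7]. Fairness in the Gaussian channel without box constraints was studied by Maddah-Ali, Mobasher and Khandani [8] and by Shum and Sung [11], who gave a quadratic algorithm for equal weights. Wan et al. [13] achieved quadratic time with arbitrary weights and boxes. The parameter $z$ already occurs in their recursion, where it records the total power of the contracted users. For channels that change over time, ParandehGheibi et al. [10] track the optimum approximately by gradient steps.

It is natural to ask whether one can compute $x(z)$ exactly for all $z$ at once. This depends on the number of *breakpoints*, the points at which $x(z)$ fails to be real-analytic. Known parametric results do not settle the question. With one monotone parameter, the minimizers of a submodular function are nested and change at most $n$ times [12], [6]. Problem (2), however, has two monotone parameters, the interference and the water level, and two such parameters can produce exponentially many minimum cuts [1]. We know of no earlier bound on the number of breakpoints of (2).

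This paper proves the following results.

- **A quadratic example** (Theorem 3.2). For every analytic $\phi$ and all $1\le k<n$, the rate of one user can have $k(n-k)-1$ breakpoints. The example uses equal weights and no lower bounds.
- **A matching upper bound** (Theorem 4.3). Call $\phi$ *regular* if it is analytic and $-\phi''$ is log-convex. For regular $\phi$, the whole vector $x(z)$ has $O(n(k+1))$ breakpoints, and at most $n-1$ if $k=0$.
- **A nearly optimal algorithm** (Theorem 4.4). For the Gaussian channel, one user's rate can be traced over all $z$ in $O(n(k+1)\log^3n)$ operations, given a constant-size root-finding primitive.
- **Limits on sampling** (Theorems 5.1 and 5.2). Evaluating one Gaussian rate at $O(n)$ given levels is as hard as superadditivity testing, a decision form of $(\min,+)$-convolution. If $\phi$ is an unrestricted black box, exact answers at $q$ levels need $\Omega(nq)$ evaluations of $\phi$, even without boxes.

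The Gaussian function is regular. So are $(1+t)^\beta-1$ for $0<\beta<1$, and $\mathbb E\ln(1+\Gamma t)$ for a bounded positive random gain $\Gamma$, since mixtures of log-convex functions are log-convex.

Thus the quadratic bound of [13] extends, up to logarithmic factors and root finding, from one interference level to a user's entire Gaussian rate curve. For that task the exponent 2 cannot be lowered, and the box constraints are the reason. Our lower bounds all concern many levels. We do not claim that a single level needs quadratic time.

We use the following notation. For a vector $v$, let $v(S)=\sum_{j\in S}v_j$. A level $z$ is *admissible* if (2) is feasible. The admissible levels form an interval, and breakpoints are counted in its interior. As in the waterfilling procedure of [13], let $s_j=w_j^{1/\theta}$, and define the *demand* of user $j$ at water level $\ell>0$ by

$$u_j(\ell)=\max\{a_j,\min\{b_j,s_j\ell\}\}.$$

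## II. Minimizers And Fair Rates

This section expresses the fair rates through the functions

$$G_S(z,\ell)=\phi(z+p(S))-\sum_{j\in S}u_j(\ell),\qquad S\subseteq E.$$

A set with the least value of $G_S(z,\ell)$ is a *minimizer at* $(z,\ell)$. The first two lemmas are versions of known facts [5], [7], [13], proved here for completeness.

*Lemma 2.1:* Let $z$ be admissible and let $S$ be a minimizer at $(z,\ell)$. Then $x_j(z)\le u_j(\ell)$ for $j\in S$, and $x_j(z)\ge u_j(\ell)$ for $j\notin S$.

**Proof.** Since $r_z$ is strictly increasing, no set containing a user with $a_j=0$ is tight for $a$. So (2) has a positive feasible point. As $f_j'(0^+)=\infty$, the unique optimum $x$ is positive.

Let $\pi_j$ be the sum of the Karush–Kuhn–Tucker multipliers of the rank constraints that involve $j$. Then $x_j=u_j(\mu_j)$, where $\mu_j=\pi_j^{-1/\theta}\in(0,\infty]$. Strict concavity of $\phi$ makes the tight sets of $x$ a chain. Hence $T=\{j:\mu_j\le\ell\}$ is tight.

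Write $u=u(\ell)$. We have $x_j\le u_j$ on $T$ and $x_j\ge u_j$ outside $T$. Therefore

$$r_z(S)-u(S)\ge x(S)-u(S)\ge x(T)-u(T)=r_z(T)-u(T).$$

As $S$ is a minimizer, equality holds throughout. So $S$ minimizes the modular function $x-u$, which proves the lemma. ■

*Lemma 2.2:* If $S$ is a minimizer at $(z,\ell)$, $i\in S$ and $j\notin S$, then $u_i(\ell)/p_i>u_j(\ell)/p_j$.

**Proof.** Let $t=z+p(S)$. Comparing $S$ with $S\setminus\{i\}$ and $S\cup\{j\}$ gives

$$\frac{u_i(\ell)}{p_i}\ge\frac{\phi(t)-\phi(t-p_i)}{p_i}>\frac{\phi(t+p_j)-\phi(t)}{p_j}\ge\frac{u_j(\ell)}{p_j}.\qquad■$$

Our examples all have the following form, which we call a *capped instance*. All weights equal 1 and $a=0$, so every $z\ge0$ is admissible.

- There are $m\ge1$ plain users, listed by non-decreasing power. The first $j$ of them have total power $\xi_j$.
- There are $k\ge0$ users with finite caps, listed by non-increasing ratio of cap to power. The first $i$ of them have total power $Q_i$ and total cap $B_i$.

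Let $x_1(z)$ denote the rate of the first plain user, and put

$$\Phi(t)=\min_{0\le i\le k}\,[\phi(t+Q_i)-B_i],\qquad R(z)=\min_{1\le j\le m}\frac{\Phi(z+\xi_j)-\Phi(z)}{j}.\tag{3}$$

*Lemma 2.3:* In a capped instance, if $R(z)$ exceeds every finite cap, then $x_1(z)=R(z)$.

**Proof.** Let $\ell>0$ exceed every finite cap. By Lemma 2.2, each minimizer is the union of a prefix of the capped list and a prefix of the plain list. Among such unions with $j$ plain users, the least value of $G$ is $\Phi(z+\xi_j)-j\ell$.

If $\ell<R(z)$, only $j=0$ is optimal, and Lemma 2.1 gives $x_1(z)\ge\ell$. If $\ell>R(z)$, then $j=0$ is not optimal, and Lemma 2.1 gives $x_1(z)\le\ell$. ■

For $k=0$, this is the prefix formula of [11].

## III. A Quadratic Example

By (3), the capped users change the capacity function seen by the plain users from $\phi$ to $\Phi$. We choose them so that $\Phi$ touches an exponential function at $k+1$ points. For the exponential itself, all $m$ quotients in (3) can be made equal at every $z$. The small gap between $\Phi$ and the exponential then decides the minimum, and it makes the minimizing index run through all $m$ values $k$ times.

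### A. Imitating An Exponential

By rescaling powers and rates, assume that $\phi'(0)=1$ and $\phi''(0)=-1$. The Gaussian function already satisfies this. Fix $\eta>0$, and let $\gamma=1+\eta$ and $g(t)=(1-e^{-\gamma t})/\gamma$. Then

$$g(z+\xi)-g(z)=e^{-\gamma z}g(\xi).\tag{4}$$

For small $\tau\ge0$, define $Q(\tau)$ and $B(\tau)$ by

$$\phi'(\tau+Q(\tau))=e^{-\gamma\tau},\qquad B(\tau)=\phi(\tau+Q(\tau))-g(\tau).$$

Both functions are smooth and vanish at 0. Differentiation gives

$$Q'(0)=\eta,\qquad B'(\tau)=e^{-\gamma\tau}Q'(\tau).\tag{5}$$

In the Gaussian case, $Q(\tau)=e^{\gamma\tau}-1-\tau$ and $B(\tau)=\gamma\tau-g(\tau)$.

*Lemma 3.1:* Let $h(t,\tau)=\phi(t+Q(\tau))-B(\tau)-g(t)$. For small $t,\tau\ge0$,

$$h(t,\tau)=\left(\eta/2+O(t+\tau)\right)(t-\tau)^2,$$

where the implied constant depends only on $\phi$ and $\eta$.

**Proof.** We have $h(t,t)=0$. By (5) and the mean value theorem,

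$$\frac{\partial h}{\partial\tau}=Q'(\tau)\left[\phi'(t+Q(\tau))-\phi'(\tau+Q(\tau))\right]=(\eta+O(t+\tau))(\tau-t).$$

Integrate from $t$ to $\tau$. ■

### B. The Construction

*Theorem 3.2:* Let $\phi$ be analytic and $1\le k<n$. There is a capped instance with $n$ users, $k$ of them capped, in which $x_1(z)$ has at least $k(n-k)-1$ breakpoints for every $\theta>0$.

**Proof.** Let $m=n-k$, $\eta=1/(2m+2)$, and $t_j=j/(m+1)$ for $1\le j\le m$. Take a small $\delta>0$ and let $\nu=\delta/(m+1)$. All limits below are for $\delta\to0$ with $n$ fixed. Define the instance by

$$Q_i=Q(i\delta),\qquad B_i=B(i\delta),\qquad g(\xi_j)=j\nu.$$

The plain powers increase because $g^{-1}$ is convex, and $\xi_j/\delta\to t_j$. By (5), the capped users have positive powers. By Cauchy's mean value theorem, the $i$-th ratio of cap to power is $e^{-\gamma\tau}$ for some $\tau\in((i-1)\delta,i\delta)$. So both lists are correctly ordered. Each cap equals $(\eta+o(1))\delta=(1/2+o(1))\nu$.

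Let $H(t)=\min_{0\le i\le k}h(t,i\delta)$, so that $\Phi=g+H$. By (4),

$$R(z)=\nu e^{-\gamma z}+\min_{1\le j\le m}\frac{H(z+\xi_j)-H(z)}{j}.\tag{6}$$

For $0\le z\le k\delta$, Lemma 3.1 shows that the last term is $O(\delta^2)$. Thus $R(z)=(1+o(1))\nu$ exceeds every cap, and $x_1=R$ on this range by Lemma 2.3.

Fix $0\le i<k$ and $1\le j\le m$, and consider the level

$$z_{ij}=(i+\zeta)\delta,\qquad\text{where }\zeta=(1-t_j^2)/2\in(0,1/2).$$

We identify the terms that attain the minima in (6) at $z=z_{ij}$.

After division by $\eta\delta^2/2$, the term $h(z,i'\delta)$ tends to $(i+\zeta-i')^2$. So for small $\delta$, only $i'=i$ attains $H(z)$. Likewise, $h(z+\xi_{j'},i'\delta)$ has the scaled limit $(i+\zeta+t_{j'}-i')^2$. Since $0<\zeta+t_{j'}<3/2$, only $i'=i$ or $i'=i+1$ can attain $H(z+\xi_{j'})$.

Write $t=t_{j'}$. After multiplication by $2(m+1)/(\eta\delta^2)$, the quotients in (6) for these two choices of $i'$ tend to

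$$\frac{(\zeta+t)^2-\zeta^2}{t}=2\zeta+t\qquad\text{and}\qquad\frac{(\zeta+t-1)^2-\zeta^2}{t}=2\zeta-2+t+\frac{t_j^2}{t}.$$

The first expression exceeds $2\zeta$. The second has its unique minimum over $t>0$ at $t=t_j$, where it equals $2\zeta-2+2t_j<2\zeta$. So for small $\delta$, the unique optimal pair is $(i',j')=(i+1,j)$. Consequently, in a neighborhood of $z_{ij}$ the rate $x_1$ coincides with the analytic function

$$R_{ij}(z)=\frac{\phi(z+\xi_j+Q_{i+1})-B_{i+1}-\phi(z+Q_i)+B_i}{j}.$$

These $km$ functions are distinct. Indeed, for fixed $v\ge0$,

$$\frac{2(m+1)}{\eta\delta^2}\left(R_{ij}(v\delta)-\nu e^{-\gamma v\delta}\right)\longrightarrow\left(1-\frac1{t_j}\right)\left(2(v-i)+t_j-1\right).$$

The limit is affine in $v$. Its nonzero slope determines $j$, and its intercept then determines $i$. So for small $\delta$, any two of the functions differ at $z=0$ or at $z=\delta$.

Choose $\delta$ small enough for all of these finitely many conditions. If $x_1$ had no breakpoint between two consecutive levels $z_{ij}$, the identity theorem would make the two corresponding functions equal. Hence there are at least $km-1$ breakpoints. ■

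For $k=\lfloor n/2\rfloor$, a single user's rate has at least $\lfloor n^2/4\rfloor$ analytic pieces. Listing them takes $\Omega(n^2)$ time, whatever arithmetic primitives are available.

## IV. A Matching Upper Bound

In this section $\phi$ is regular, and the weights and boxes are arbitrary. The values $a_j/s_j$ and $b_j/s_j$ cut the range $(0,\infty)$ of water levels into at most $2k+1$ open intervals, called *slabs*. On a slab $I$, every demand has the form $u_j(\ell)=c_j+\sigma_j\ell$. So for fixed $z$,

$$G_S(z,\ell)=\phi(z+p(S))-c(S)-\sigma(S)\ell$$

is a line in $\ell$. Given a family $\mathcal F$ of sets, we say that $S\in\mathcal F$ is *visible* at $z$ if its line agrees with the lower envelope of the family on a subinterval of $I$ of positive length. The maximal such subinterval is the *segment* of $S$.

### A. Counting The Breakpoints

The key fact is that a set which ceases to be visible never returns.

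*Lemma 4.1:* For any slab, any family $\mathcal F$ and any $S\in\mathcal F$, the levels $z\ge0$ at which $S$ is visible form an interval. If $k=0$, a set visible at $z$ is visible at every larger level.

**Proof.** Let $t=z+p(S)$, and use the decreasing change of variable $y=\phi'(t)$. For $T\in\mathcal F$, let $d=p(T)-p(S)$. The inequality $G_S\le G_T$ reads

$$c(T)-c(S)+(\sigma(T)-\sigma(S))\ell\le\phi(t+d)-\phi(t).\tag{7}$$

The derivative of the right side with respect to $y$ is

$$\frac{\phi'(t+d)-\phi'(t)}{\phi''(t)}=\int_0^d\frac{\phi''(t+v)}{\phi''(t)}\,dv.$$

Since $-\phi''$ is log-convex, the integrand is non-decreasing in $t$ for $v>0$ and non-increasing in $t$ for $v<0$. For either sign of $d$, the integral is therefore non-decreasing in $t$, and hence non-increasing in $y$. So the right side of (7) is concave in $y$.

It follows that the points $(y,\ell)$ with $\ell\in I$ that satisfy (7) for all $T$ form a convex set. If its sections at two values of $y$ have positive length, so do all the sections between them. This proves the first claim.

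Now let $k=0$, so that $c=0$ and $I=(0,\infty)$. The function

$$\phi'(t)=\phi'(\infty)+\int_0^\infty-\phi''(t+v)\,dv$$

is log-convex, being a non-negative constant plus a mixture of log-convex functions. Dividing (7) by $\phi'(t)$ gives

$$(\sigma(T)-\sigma(S))\frac{\ell}{\phi'(t)}\le\int_0^d\frac{\phi'(t+v)}{\phi'(t)}\,dv.$$

As before, the right side is non-decreasing in $t$. So the set of values of $\ell/\phi'(t)$ satisfying all these inequalities can only grow with $z$. ■

Next we show that few sets need to be considered.

*Lemma 4.2:* There are families $\mathcal F_I$, one for each slab, of total size at most

$$M=(2k+1)(n+1)+5kn,$$

such that $\mathcal F_I$ contains every minimizer at every $(z,\ell)$ with $\ell\in I$. In $O(M\log n)$ operations one can list the triples $(p(S),c(S),\sigma(S))$ of their members, and record which members contain a designated user.

**Proof.** Sort the users by non-increasing $u_j(\ell)/p_j$ just after the left end of $I$. Increase $\ell$ through $I$, swapping two adjacent users whenever their ratios cross. Let $\mathcal F_I$ consist of all prefixes of the resulting lists. These lists do not depend on $z$, and by Lemma 2.2 their prefixes include all minimizers.

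Each slab starts with $n+1$ prefixes, and each swap creates at most one more. The ratios of two plain users never cross. For each of the other pairs, of which there are at most $kn$, the difference of the ratios has at most five linear pieces. Such a pair therefore swaps at most five times over all slabs. This gives the bound $M$.

A priority queue supplies each swap in $O(\log n)$ operations. The data of the new prefix follow in constant time from those of the prefix one user shorter. ■

*Theorem 4.3:* For regular $\phi$, the vector $x(z)$ has at most $2M=O(n(k+1))$ breakpoints. If $k=0$, it has at most $n-1$.

**Proof.** We show that the visible sets determine an analytic formula for each rate. Fix an admissible $z$ and a user $j$ with $a_j<b_j$, and let $\lambda=x_j(z)/s_j$. Consider only the slabs inside $(a_j/s_j,b_j/s_j)$, on which $u_j(\ell)=s_j\ell$.

The segments of the visible sets of $\mathcal F_I$ cover $I$, in increasing order of $\sigma(S)$. Each visible set is a minimizer throughout its segment. By Lemma 2.1, the segments of sets containing $j$ lie in $\ell\ge\lambda$, and the other segments lie in $\ell\le\lambda$.

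If no visible set in any of these slabs contains $j$, then $x_j(z)=b_j$. Otherwise, let $I$ be the first slab with a visible set that contains $j$. Then $\lambda\ge\inf I$, and there are two cases.

Case 1: All visible sets of $\mathcal F_I$ contain $j$. Then $x_j(z)=s_j\inf I$.

Case 2: Some visible set omits $j$. Let $S^-$ have the largest $\sigma$ among the visible sets omitting $j$, and let $S^+$ have the smallest $\sigma$ among those containing $j$. Their segments meet at $\lambda$, and $\sigma(S^+)>\sigma(S^-)$. Hence

$$x_j(z)=s_j\,\frac{\phi(z+p(S^+))-\phi(z+p(S^-))-c(S^+)+c(S^-)}{\sigma(S^+)-\sigma(S^-)}.\tag{8}$$

Thus $x$ is analytic on every open interval of admissible levels on which no set changes its visibility. By Lemmas 4.1 and 4.2, changes occur at no more than $2M$ levels.

If $k=0$, there is one slab with $n+1$ prefixes. The sets $\emptyset$ and $E$ are always visible, for small and large $\ell$ respectively. Each of the other $n-1$ prefixes changes its visibility at most once. ■

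Together with Theorem 3.2, this shows that for every regular $\phi$, the worst case with at most $k$ boxed users is $\Theta(nk)$ breakpoints, for $n\ge3$ and $1\le k\le n$.

### B. Tracing A Rate

Now let $\phi(t)=\ln(1+t)$. We use a real RAM that is given the numbers $s_j$ and has one further unit-cost primitive. For a function

$$z\mapsto\beta_0+\sum_{i=1}^4\beta_i\ln(1+z+P_i),\qquad P_i\ge0,\tag{9}$$

the primitive returns its zeros on $\mathbb R_+$ and its signs between them. The derivative of (9) is a rational function whose numerator has degree at most three. So (9) either vanishes identically or has at most four zeros.

*Theorem 4.4:* For the Gaussian channel and any user $j$, in $O(n(k+1)\log^3n)$ operations one can partition $\mathbb R_+$ into $O(n(k+1))$ intervals and give a formula for each. The formula is a constant or has the form (8), and it equals $x_j(z)$ at all admissible interior points of its interval.

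**Proof.** We use the divide-and-conquer scheme for envelopes from [9], in the kinetic manner of [3]. Lemma 4.1 bounds the number of events.

Fix a slab, and keep one set for each distinct triple $(p(S),c(S),\sigma(S))$. This does not change the envelope, so the formulas in Theorem 4.3 remain valid. Two remaining lines coincide for at most one $z$. We compute the visibility intervals of a family $\mathcal F$ recursively, disregarding isolated levels.

Sort $\mathcal F$ by $\sigma$ and split it into halves $\mathcal F_1$ and $\mathcal F_2$, with lower envelopes $\Lambda_1$ and $\Lambda_2$. The difference $\Lambda_1-\Lambda_2$ is non-decreasing in $\ell$. So the visible list of $\mathcal F$ is an initial part of the visible list of $\mathcal F_1$, followed by a final part of that of $\mathcal F_2$.

After solving both halves, sweep $z$ upward from 0, keeping their visible lists in balanced search trees. At each event, find where $\Lambda_1$ and $\Lambda_2$ cross just after the current level. Nested binary searches do this with $O(\log^2|\mathcal F|)$ tests. Each test compares two segment endpoints, or compares a vertex of one envelope with a line of the other. It is therefore a sign test for a function (9).

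While the two lists stay fixed, the merged list remains correct exactly as long as $O(1)$ such sign conditions hold:

- If both halves contribute, the two lines at the junction must meet within both of their segments, leaving a part of positive length of each on the merged envelope.
- If only $\mathcal F_1$ contributes, it must be no higher than $\mathcal F_2$ at the right end of the slab, understood as a limit if the slab is unbounded. The case of $\mathcal F_2$ alone is symmetric.

The primitive finds the first level just after which a condition fails. The next event is the earlier of this level and the next change in either list.

Every event is an endpoint of a visibility interval in $\mathcal F_1$, $\mathcal F_2$ or $\mathcal F$. Lemma 4.1 applies to all three families, so there are $O(|\mathcal F|)$ events. The changes to the merged list are found among the changes to the two lists and the sets between the old and new junctions. They too number $O(|\mathcal F|)$ in total. So a merge costs $O(|\mathcal F|\log^2|\mathcal F|)$ operations, and all the recursions together cost $O(M\log^3n)$.

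Finally, sweep the endpoints of all the computed intervals. Search trees maintain the slab $I$ and the sets $S^-$ and $S^+$ from the proof of Theorem 4.3, at a cost of $O(\log n)$ per endpoint. This yields the formulas. ■

By Theorem 3.2, for $k\ge1$ this running time is optimal up to the factor $\log^3n$.

## V. Sampling A Rate at Given Levels

Theorem 3.2 bounds the size of the output. This section shows that some difficulty remains when the rate is wanted only at prescribed levels.

### A. The Gaussian Channel

A sequence $\alpha_1,\dots,\alpha_N$ is *superadditive* if $\alpha_{i+j}\ge\alpha_i+\alpha_j$ whenever $i+j\le N$. Testing this property is equivalent to $(\min,+)$-convolution under subquadratic reductions [4]. Truly subquadratic algorithms have recently been found [2], but we know of no almost-linear one. The next theorem is therefore a barrier to almost-linear sampling, and not a quadratic lower bound. Its proof uses the familiar device of hiding a sequence in a small perturbation of a concave function.

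*Theorem 5.1:* Testing superadditivity of $N$ integers of absolute value at most $W\ge1$ reduces, in $N\log^{O(1)}(2NW)$ time, to evaluating $x_1$ at $N$ levels in one Gaussian capped instance with $2N$ users. The data and the required answers have $O(\log(2NW))$ bits.

**Proof.** Use Section III-A with $\eta=1/2$. Let $\delta$ be the largest power of $1/2$ not exceeding $\epsilon/(N^4W)$, where $\epsilon>0$ is a small absolute constant. Set $\alpha_0=0$ and $k=m=N$, and define

$$Q_i=Q(i\delta),\qquad B_i=B(i\delta)-\delta^3\alpha_i,\qquad g(\xi_j)=j\delta-\delta^3(\alpha_j-\tfrac12)$$

for $0\le i\le N$ and $1\le j\le N$.

Without the $\delta^3$ terms, consecutive ratios of cap to power decrease by $\Omega(\delta)$, by (5). Consecutive plain powers increase by $\Omega(\delta^2)$, since $(g^{-1})''\ge\gamma$. The perturbations change the ratios by $O(W\delta^2)$ and the powers by $O(W\delta^3)$. So both orders are preserved. Every cap lies between $0.4\delta$ and $0.6\delta$.

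We now have $\Phi=g+H$, where

$$H(t)=\min_{0\le i'\le N}\left[h(t,i'\delta)+\delta^3\alpha_{i'}\right].$$

Let $z=i\delta$ with $1\le i\le N$. For $0\le j\le N$, we have $z+\xi_j=(i+j)\delta+O(N^2\delta^2)$. By Lemma 3.1, $h(z+\xi_j,i'\delta)$ is $O(N^4\delta^4)$ if $i'=i+j$, and is at least a positive constant times $\delta^2$ otherwise.

Consider $D_{ij}=\Phi(z+\xi_j)-\Phi(z)-j\delta e^{-\gamma z}$ for $j\ge1$. If $i+j\le N$, then (4) gives

$$D_{ij}=\delta^3\left(\alpha_{i+j}-\alpha_i-\alpha_j+\tfrac12+O(N^4W\delta)\right).$$

For small $\epsilon$, the last error term is at most $1/4$ in absolute value. If $i+j>N$, then $D_{ij}$ is at least a positive constant times $\delta^2$.

In particular $R(z)>0.9\delta$, so $x_1(z)=R(z)$ by Lemma 2.3. Moreover,

$$x_1(z)-\delta e^{-\gamma z}=\min_jD_{ij}/j.$$

This quantity is at most $-\delta^3/(4N)$ if $\alpha_{i+j}<\alpha_i+\alpha_j$ for some $j$. Otherwise it is at least $\delta^3/(4N)$.

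Round each power and cap to a multiple of $\delta^4$. This preserves both orders and the hypothesis of Lemma 2.3, and changes $R$ by $O(N\delta^4)$. So answers with error at most $\delta^4$ at the levels $\delta,2\delta,\dots,N\delta$ decide superadditivity. ■

### B. Unrestricted Capacity Functions

The algorithm of [13] needs nothing from $\phi$ beyond its values. In that generality, work cannot be shared between levels, apart from a constant factor.

*Theorem 5.2:* For all $n$ and $q$, there are $n$ plain users of equal weight and $q$ levels with the following property. Suppose a randomized algorithm accesses $\phi$ only by evaluation. Suppose also that, for every smooth $\phi$ with $\phi(0)=0$ and $\phi'>0>\phi''$, it returns the $q$ exact values of $x_1$ with probability at least $2/3$. Then on $\phi_0(t)=1-e^{-t}$ it makes at least $nq/3$ evaluations in expectation.

**Proof.** Choose $\phi_0(\xi_j)=j/(2n)$. Choose positive levels $z_1,\dots,z_q$ so that the points $z_i+\xi_j$, for $1\le i\le q$ and $0\le j\le n$, are distinct. Surround these points by disjoint open intervals in $(0,\infty)$. Under $\phi_0$, all $n$ quotients in (3) at level $z_i$ equal $e^{-z_i}/(2n)$.

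Fix $i$ and $j\ge1$. Subtract from $\phi_0$ a smooth bump that is supported in the interval around $z_i+\xi_j$ and is positive at that point. A sufficiently small bump preserves $\phi'>0>\phi''$. By Lemma 2.3, it lowers $x_1(z_i)$.

With the same random choices, the algorithm behaves identically on the two functions until it evaluates inside this interval. To be correct on both with probability $2/3$, it must do so on $\phi_0$ with probability at least $1/3$. Summing over the $nq$ intervals proves the theorem. ■

By (3), $(n+1)q$ evaluations suffice for these instances, so the bound is tight up to a constant factor.

A similar perturbation shows that log-convexity cannot be dropped from Theorem 4.3. Let

$$\phi(t)=1-e^{-t}\left(1+\tfrac1{10}\sin t\right).$$

This function is analytic and has $\phi'>0>\phi''$. Take two plain users of equal weight with $\xi_1=\ln(4/3)$ and $\xi_2=\ln2$. The difference between the two quotients in (3) is

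$$\tfrac1{10}e^{-z}\left[\tfrac12\sin z-\tfrac34\sin(z+\xi_1)+\tfrac14\sin(z+\xi_2)\right].$$

The first and third sinusoids are out of phase, so their sum has amplitude less than $3/4$. The bracket is therefore a nonzero sinusoid. Each of its infinitely many positive zeros is a breakpoint of $x_1$.

## VI. Conclusion

As the interference in a Gaussian multi-access channel varies, the fair rates have fewer than $n$ breakpoints without box constraints. With at most $k\ge1$ boxed users, the worst case is $\Theta(nk)$, and a single user attains this order with equal weights and caps only. Tracing a rate explicitly therefore takes quadratic time in the worst case, and this is achievable up to logarithmic factors given constant-size root finding. It remains open to remove those factors, and to determine the exact cost of sampling one rate at $n$ prescribed levels.
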